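# Minimax-Optimal Model-Free Robust Reinforcement Learning under Optimal-Transport Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted robust Markov decision processes (RMDPs) learned from a single trajectory without storing a transition model. Let $H$ be the effective horizon, $\sigma$ the uncertainty level, and $B=\min\{H,1/\sigma\}$. For total variation (TV) uncertainty, Jiao and Li (2026) estimate the optimal Q-function to accuracy $\varepsilon$ from $\widetilde O\big(H^3B/(\mu_{\min}\varepsilon^2)+Ht_{\mathsf{mix}}/\mu_{\min}\big)$ transitions. Here $\mu_{\min}$ is the smallest stationary state-action probability and $t_{\mathsf{mix}}$ is the mixing time.

We extend this theorem from TV to the optimal-transport ball of an arbitrary ground cost $c$ of diameter one, with leading term
$$
\frac{H^2(B+\chi B^2)}{\mu_{\min}\varepsilon^2},\qquad \chi=\max_{x,y:\ c(x,y)>\sigma}\ \frac{\sigma}{c(x,y)}\Big(1-\frac{\sigma}{c(x,y)}\Big),
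$$
and $O(SA\log H)$ memory for $S$ states and $A$ actions. A matching lower bound holds for the Wasserstein balls of every finite metric space. For TV we determine the whole sample complexity, including the burn-in. Up to logarithmic factors it equals
$$
\frac{H^2\min\{H,1/\sigma,t_{\mathsf{hit}}\}}{\mu_{\min}\varepsilon^2}+t_{\mathsf{hit}},
$$
where $t_{\mathsf{hit}}\le 2t_{\mathsf{mix}}/(A\mu_{\min})$ is the largest expected hitting time of a state.

## 1 Introduction

A policy trained by reinforcement learning (RL) is often deployed under dynamics other than those that produced its data. Distributionally robust RL accounts for this by maximizing the worst-case return over a ball of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). Model-based methods solve this problem by storing an empirical kernel, which takes $S^2A$ numbers. Model-free methods aim for the same accuracy with about $SA$ numbers.

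The shape of the ball matters. A TV ball charges the same price for moving probability between any two states. An optimal-transport ball charges according to a ground cost, and so distinguishes small displacements from large ones. This family contains TV and all Wasserstein distances.

### 1.1 Challenges

The closest earlier result is Theorem 1 of Jiao and Li (2026). For TV balls, $\gamma\ge1/2$ and $\varepsilon\in(0,1)$, their algorithm uses $O(SA)$ memory and a trajectory of length
$$
\widetilde O\left(\frac{H^3B}{\mu_{\min}\varepsilon^2}+\frac{Ht_{\mathsf{mix}}}{\mu_{\min}}\right),\qquad H=\frac1{1-\gamma},\quad B=\min\Big\{H,\frac1\sigma\Big\}. \tag{1}
$$
They leave open whether variance reduction can remove a factor $H$, and whether other uncertainty sets can be treated. We address the two problems together:

> What is the minimax sample complexity for a given ground cost, and can a model-free algorithm attain it from one trajectory?

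There are three difficulties.

First, the TV analysis relies on the adversary moving at most $\sigma$ units of mass. Under a general cost it may move all the mass, so nominal and worst-case variances need not be comparable.

Second, variance reduction normally stores one accurate expectation per state-action pair. A robust backup is a maximum of expectations over a dual variable, and a small change in the value function can move the maximizer far.

Third, an algorithm that waits for every state before each of its $H$ updates pays the exploration time $H$ times.

### 1.2 Contributions

- **All ground costs.** We give a model-free algorithm for every optimal-transport ball (Theorem 1). Its leading term is $H^2(B_\star+\chi B_\star^2)/(\mu_{\min}\varepsilon^2)$, where $B_\star\le B$ is the unknown span of the optimal value function. It also returns an $\varepsilon$-optimal policy. Its main device is a hierarchy of chords of the dual objective, used as control variates.

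- **A matching lower bound for each geometry.** The leading term is optimal for every fixed power of every finite metric (Theorem 3). The geometry thus enters the minimax rate only through $\chi$. To our knowledge this rate was not known even for model-based methods.

- **Both terms for TV.** A second algorithm, with $O(SA)$ memory, improves the first term of (1) by a factor $H$ and the second by a factor of order at least $AH$ (Theorem 2). Together the results give the minimax trajectory length for TV (Corollary 1).

### 1.3 Related works

With a generative model, Shi et al. (2023) proved that the minimax rate for TV balls is $SAH^2B/\varepsilon^2$, using a model-based method. Bounds in terms of the span appear in Zurek and Chen (2024) for standard MDPs and in Yang, Chen and Chi (2026) for robust average-reward MDPs. For Wasserstein balls, Xu, Panaganti and Kalathil (2023) gave a model-based upper bound in the finite-horizon setting. Finite-sample guarantees for model-free robust RL with divergence balls and a simulator include Wang, Si, Blanchet and Zhou (2024) and Wang, Zou and Wang (2024).

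We borrow several ideas from standard MDPs:

- Variance reduction and monotone updates come from Sidford et al. (2018); see also Wainwright (2019) and, for trajectories, Li et al. (2022).
- Capping each update is due to Jin et al. (2024). Combining the cap with snapshots at geometric time scales is due to Chen, Lu and Zhang (2026).
- Our error propagation uses the total-variance argument of Azar, Munos and Kappen (2013), in the form of comparison functions as in Peng (2026) and Chen et al. (2026).
- Peng (2026) obtained an additive hitting-time term for standard Q-learning, with leading term $H^4/(\mu_{\min}\varepsilon^2)$. Our proof of Theorem 2 uses a return-time inequality from that paper and its idea of following the error backward along a random path.

| Result | Uncertainty set | Space | Sample complexity |
|---|---|---|---|
| Shi et al. (2023), synchronous | TV | $S^2A$ | $SAH^2B/\varepsilon^2$ |
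| Peng (2026) | none | $SA$ | $H^4/(\mu_{\min}\varepsilon^2)+t_{\mathsf{mix}}/\mu_{\min}$ |
| Jiao and Li (2026) | TV | $SA$ | $H^3B/(\mu_{\min}\varepsilon^2)+Ht_{\mathsf{mix}}/\mu_{\min}$ |
| **Theorem 1** | any ground cost | $SA\log H$ | $H^2(B_\star+\chi B_\star^2)/(\mu_{\min}\varepsilon^2)+Ht_{\mathsf{hit}}$ |
| **Theorem 2** | TV | $SA$ | $H^2B/(\mu_{\min}\varepsilon^2)+t_{\mathsf{hit}}$ |

*Table 1. Upper bounds, with logarithmic factors omitted in the last column.*

**Notation and paper organization.** We write $z=(s,a)$ for a state-action pair, $\|\cdot\|$ for the sup norm, and $\operatorname{sp}(V)=\max V-\min V$. Vector inequalities are entrywise, and $\lesssim$ hides universal constants. Section 2 states the problem, Section 3 the algorithms, and Section 4 the results. Section 5 proves Theorem 1, and Section 6 lists open questions. The other proofs are in the appendix.

## 2 Problem formulation

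**Robust MDPs.** There are $S$ states and $A$ actions, a discount factor $\gamma\in[1/2,1)$, a known reward $r(z)\in[0,1]$, and an unknown nominal kernel with rows $P_z^0$. A known ground cost $c:\mathcal S^2\to[0,1]$ satisfies $c(x,x)=0$ and is normalized so that $\max c=1$. For $\sigma\in(0,1)$, let
$$
\mathcal U_z=\big\{\operatorname{law}(Y):\ X\sim P_z^0,\ \mathbb E\,c(X,Y)\le\sigma\big\}.
$$
The cost $\mathbb 1\{x\ne y\}$ gives the TV ball. For a metric $d$, the cost $d^q$ gives the $q$-Wasserstein ball of radius $\sigma^{1/q}$. We define
$$
\chi=\max_{x,y:\ c(x,y)>\sigma}\frac{\sigma}{c(x,y)}\Big(1-\frac{\sigma}{c(x,y)}\Big).
$$
For TV, $\chi=\sigma(1-\sigma)$, so $\chi B\le1$.

**Optimal robust policy and robust Bellman operator.** Put
$$
\Psi_z(V)=\min_{P\in\mathcal U_z}PV,\qquad \mathcal T_z(V)=r(z)+\gamma\Psi_z(V).
$$
The robust value of a deterministic policy $\pi$ and the optimal robust value are the unique solutions of
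$$
V^\pi(s)=\mathcal T_{s,\pi(s)}(V^\pi),\qquad V^\star(s)=\max_a\mathcal T_{s,a}(V^\star)
$$
(Iyengar, 2005). Both lie in $[0,H]^S$. Let $Q^\star(z)=\mathcal T_z(V^\star)$, let $\pi^\star$ be greedy for $Q^\star$, and let $B_\star=\max\{1,\operatorname{sp}(V^\star)\}$.

**Sampling mechanisms.** In the asynchronous setting, the learner observes $a_t\sim\pi_{\mathsf b}(\cdot\mid s_t)$ and $s_{t+1}\sim P^0_{s_t,a_t}$, from an arbitrary initial state.

**Assumption 1.** The state chain is irreducible, and $\pi_{\mathsf b}(a\mid s)>0$ for all $(s,a)$.

Let $\nu$ be the stationary law of the state chain. Set $\mu(s,a)=\nu(s)\pi_{\mathsf b}(a\mid s)$ and $\mu_{\min}=\min_z\mu(z)$. Define
$$
t_{\mathsf{hit}}=\max_{x,s}\ \mathbb E\big[\min\{t\ge1:s_t=s\}\mid s_0=x\big].
$$
If the chain is aperiodic, $t_{\mathsf{mix}}\ge1$ denotes the mixing time of the state-action chain at TV distance $1/4$. In the synchronous setting, each round supplies one independent sample for every pair.

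**Goal.** We seek $\widehat Q$ and $\widehat\pi$ with
$$
\|\widehat Q-Q^\star\|\le\varepsilon,\qquad \|V^{\widehat\pi}-V^\star\|\le\varepsilon. \tag{2}
$$
Memory is the number of stored scalars. The cost $c$ is a read-only input.

## 3 Algorithm

Throughout, $\iota=C_1\log(SAH/(\varepsilon\delta))$, and $C_0,C_1$ are sufficiently large universal constants.

### 3.1 Ideal chord construction

For $\theta\ge0$, define
$$
\phi(V,\theta;x)=\min_y\Big\{V(y)+\frac{\theta\,c(x,y)}\sigma\Big\}-\theta,\qquad f_z(V,\theta)=\mathbb E_{X\sim P_z^0}\,\phi(V,\theta;X).
$$
Linear programming duality gives $\Psi_z(V)=\max_{\theta\ge0}f_z(V,\theta)$. This is the finite case of the duality in Blanchet and Murthy (2019) and Gao and Kleywegt (2023).

The function $\phi$ is concave in $\theta$ and 1-Lipschitz in $V$. Moreover, $\phi+\theta$ is nondecreasing in $\theta$ and lies in $[\min V,\max V]$. Since $f_z(V,0)=\min V$, some maximizer lies in $[0,\operatorname{sp}(V)]$. Rounding it up to the grid $\Theta=\{0,\xi,\dots,\lceil b/\xi\rceil\xi\}$ shows that, for any $b\ge\operatorname{sp}(V)$,
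$$
\Psi_z(V)-\xi\le\max_{\theta\in\Theta}f_z(V,\theta)\le\Psi_z(V). \tag{3}
$$

Consider an interval on which $f_z(V,\cdot)$ is within $\Delta$ of its maximum. For each $x$, draw the chord of $\phi(V,\cdot\,;x)$ over this interval. The excess of $\phi$ over its chord lies in $[0,b]$ and has mean at most $\Delta$. Its variance is therefore at most $b\Delta$, however long the interval is. The mean of the chord is affine in $\theta$, so two stored numbers give a control variate for the entire interval.

### 3.2 Proposed algorithm

**Locating the interval.** The following routine uses $O(1)$ memory and noisy evaluations of a concave function.

> **Algorithm 1 (Bracket).** Input: an interval $I$ of grid points, identified with their indices, and a tolerance $\Delta$.
>
> 1. Start from $[i,j]=I$. While $j-i\ge3$, put $k=\lfloor(j-i)/3\rfloor$ and query $i+k$ and $j-k$. If the first answer is at most the second, set $i\leftarrow i+k$; otherwise set $j\leftarrow j-k$. Then query the remaining points. Let $\widehat M$ be the largest answer seen, attained at $\widehat\theta$.
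> 2. Call a queried point *accepted* if its answer is at least $\widehat M-3\Delta$, and *rejected* otherwise. Treat the two points just outside $I$ as rejected. On each side of $\widehat\theta$, bisect until an accepted point is adjacent to a rejected one. Let $I'$ be the interval between the two accepted points found.
> 3. Query the endpoints of $I'$. Return $\widehat M$, $I'$, and the affine interpolation of these two answers.

**Records.** For each level $d=0,\dots,L$, we keep one snapshot $V^{(d)}$ of the value iterate. Each pair $z$ also keeps an interval $I_d$ and an affine function $\widehat\ell_d$ on it. Let $\ell_d(\cdot\,;x)$ be the chord of $\phi(V^{(d)},\cdot\,;x)$ over $I_d$, which can be computed on demand. Set $I_{-1}=\Theta$ and $\ell_{-1}=\widehat\ell_{-1}=0$.

To *refresh level $d$ at $V$*, each pair runs Bracket on $I_{d-1}$ with tolerance $\Delta_d$. It answers a query $\theta$ by
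$$
\widehat\ell_{d-1}(\theta)+\frac1{n_d}\sum_{i=1}^{n_d}\big[\phi(V,\theta;X_i)-\ell_{d-1}(\theta;X_i)\big], \tag{4}
$$
where the $X_i$ are the successor states at its next $n_d$ visits. The returned interval and affine function become $I_d$ and $\widehat\ell_d$, and $V^{(d)}\leftarrow V$.

All pairs work in parallel along the trajectory. We call the period until they have all finished a *sweep*.

**Stages.** A stage starts from an estimate $U$ with error bound $u$. It uses
$$
R=\lceil3H\rceil,\quad \rho=\frac{3u}H,\quad \eta=\frac u{16H},\quad \xi=\frac\eta{8L},\quad b=1+\operatorname{sp}(U)+12u,
$$
$$
J=\lceil R^{1/L}\rceil,\qquad m_d=J^{L-d},\qquad \Delta_d=2\rho\min\{m_d,R\},
$$
$$
n_0=\Big\lceil\frac{C_0\iota\,(b+\chi b^2+bu)}{\eta^2}\Big\rceil,\qquad n_d=\Big\lceil\frac{C_0\iota\,b\Delta_{d-1}}{\xi^2}\Big\rceil\quad(d\ge1).
$$

> **Algorithm 2 (robust value iteration with chords).** Start with $U=0$ and $u=H$.
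>
> 1. Set $V_0=U-2u$.
> 2. For $t=0,\dots,R-1$:
>    - For $d=0,\dots,L$ in order, refresh level $d$ at $V_t$ if $m_d$ divides $t$.
>    - Set $\widehat Q_t(z)=r(z)+\gamma\widehat M$, with $\widehat M$ from the refresh of level $L$ at $z$.
>    - Let $V_{t+1}(s)$ be $\max_a\widehat Q_t(s,a)$ clipped to $[V_t(s),V_t(s)+\rho]$.
>    - If $V_{t+1}(s)>V_t(s)$, let $\widehat\pi(s)$ be a maximizing action.
> 3. If $u\le\varepsilon$, return $\widehat Q_{R-1}$ and $\widehat\pi$. Otherwise set $U\leftarrow V_R$ and $u\leftarrow u/2$, and repeat.

### 3.3 A variant for TV without synchronized updates

For TV, the worst-case expectation is a trimmed mean plus a multiple of the minimum (see, e.g., Jiang and Guan, 2018). The second part is the same for all pairs. Removing it gives
$$
\mathcal F_z(V)=\mathcal T_z(V)-\gamma\sigma\min V,
$$
whose effective horizon is $\bar B=1/(1-\gamma(1-\sigma))\le B$. Our second algorithm works with $\mathcal F$ and lets each pair update at its own pace.

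It takes a budget $T$. For this algorithm, replace $\iota$ by $C_1\log(SAHT/(\varepsilon\delta))$ and set
$$
K=\lceil\log_{4/3}(2H/\varepsilon)\rceil,\quad \bar\eta=\frac\varepsilon{200H},\quad N=\lceil C_0\iota\bar B/\bar\eta^2\rceil,\quad n=\lceil C_0\iota\bar B^2\rceil.
$$

> **Algorithm 3 (TV).** Start with $U=0$, $u=\bar B$ and any $\widehat\pi$. Repeat steps 1–3 $K$ times.
>
> 1. In one sweep, each pair runs step 1 of Bracket for $f_z(U,\cdot)$ on a grid of mesh $\bar\eta/2$ covering $[0,\bar B]$, using plain averages of $N$ samples. It also computes the sample standard deviation $\widehat\varsigma_z$ of $U(X)$ from $N$ samples. Set
> $$\widehat F_z=r(z)+\gamma(\widehat M-\sigma\min U),\qquad \underline F_z=\widehat F_z-\bar\eta\big(2+\widehat\varsigma_z/\sqrt{\bar B}\big).$$
> 2. Set $D=0$ and $\bar\xi=u/(100\bar B)$, and observe $\lfloor T/(2K)\rfloor$ transitions. Each pair averages the current value of $D$ at the successor state over consecutive batches of $n$ visits. When $z=(s,a)$ completes a batch with average $\bar D$, compute
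> $$o=\min\big\{u/2,\ \underline F_z+\gamma\bar D-\gamma\sigma u/2-\bar\xi-U(s)\big\}.$$
> If $o>D(s)$, set $D(s)\leftarrow o$ and $\widehat\pi(s)\leftarrow a$.
> 3. Set $U\leftarrow U+D$ and $u\leftarrow3u/4$.
>
> Run step 1 once more. Return $\widehat Q(z)=\widehat F_z+\gamma\sigma H\min U$ and $\widehat\pi$.

Neither algorithm takes $\mu_{\min}$, $t_{\mathsf{hit}}$ or $B_\star$ as input.

## 4 Main results

### 4.1 Main results: sample complexity of Algorithms 2 and 3

In the upper bounds, Assumption 1 holds, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $C$ is a universal constant.

**Theorem 1 (any ground cost).** Fix an integer $1\le L\le\lceil\log_2H\rceil$. Algorithm 2 uses $O(LSA)$ memory. With probability at least $1-\delta$, it achieves (2) and stops after at most
$$
C\left(\frac{H^2(B_\star+\chi B_\star^2)\,\iota^2}{\mu_{\min}\varepsilon^2}+\frac{L^3H^{2+1/L}B_\star\,\iota^3}{\mu_{\min}\varepsilon}+Ht_{\mathsf{hit}}\,\iota^2\right) \tag{5}
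$$
transitions.

For $L=\lceil\log_2H\rceil$, the first term absorbs the second up to logarithmic factors. For constant $L$, the memory is $O(SA)$, and the same is true when $\varepsilon\le H^{-1/L}$.

**Theorem 2 (TV).** For TV balls, Algorithm 3 uses $O(SA)$ memory. With probability at least $1-\delta$, it achieves (2) within $T$ transitions, provided that
$$
T\ge C\left(\frac{H^2B\,\iota^3}{\mu_{\min}\varepsilon^2}+t_{\mathsf{hit}}\,\iota^2\right).
$$

For the lower bound, call the cost *$\kappa$-spread* if $\max_xc(x,y)\ge\kappa$ for every $y$. The TV cost is 1-spread. By the triangle inequality, $d^q$ is $2^{-q}$-spread for every metric $d$ of diameter one.

**Theorem 3 (lower bound for each cost).** For each $\kappa\in(0,1]$ there is a constant $C_\kappa$ with the following property. Fix any $\kappa$-spread cost, and let
$$
A\ge2,\quad \sigma\le\kappa/2,\quad B_0\in[1,B],\quad \mu_0\le\frac1{16SA},\quad \varepsilon\le\frac H{C_\kappa},\quad \delta\le\frac18.
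$$
Suppose an estimator that sees $T$ transitions achieves $\|\widehat Q-Q^\star\|\le\varepsilon$ with probability at least $1-\delta$ on all instances with $B_\star\le B_0$, $\mu_{\min}\ge\mu_0$ and $t_{\mathsf{hit}}\le17(B_0+S)$. Then, regardless of its memory,
$$
T\ge\frac{H^2(B_0+\chi B_0^2)}{C_\kappa\,\mu_0\,\varepsilon^2}\log\frac1{4\delta}.
$$

For $\varepsilon\le1$, the last term of (5) is of lower order on this class. Theorems 1 and 3 therefore match up to logarithmic factors.

**Dependence on the geometry.** Take the 1-Wasserstein ball on $\{0,1/k,\dots,1\}$ with $k\ge H\ge4$. Then $\chi\asymp\min\{1,k\sigma\}$, and the minimax rate has four regimes.

| Radius | $\sigma\le\frac1{kH}$ | $\frac1{kH}\le\sigma\le\frac1k$ | $\frac1k\le\sigma\le\frac1H$ | $\frac1H\le\sigma\le\frac14$ |
|---|---|---|---|---|
| $\mu_{\min}\varepsilon^2T$ | $H^3$ | $k\sigma H^4$ | $H^4$ | $H^2/\sigma^2$ |

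So a Wasserstein ball can make learning harder than in a standard MDP by a factor $H$, which a TV ball never does.

The rate can also change quickly with $\sigma$. Suppose the states form clusters, with distance $d_0\le1/H$ within a cluster and distance 1 between clusters. The horizon dependence is $H^4$ at $\sigma=d_0/2$ and $H^3$ at $\sigma=d_0$.

**Corollary 1 (minimax trajectory length for TV).** Let $S\ge3$, $A\ge2$, $\sigma\le1/2$, $\mu_0\le1/(16SA)$, $\bar t\ge34S$ and $\delta\le1/8$. Let $\varepsilon$ be below a universal constant. Over TV instances with $\mu_{\min}\ge\mu_0$ and $t_{\mathsf{hit}}\le\bar t$, the minimax trajectory length for estimating $Q^\star$ is
$$
\widetilde\Theta\left(\frac{H^2\min\{H,1/\sigma,\bar t\}}{\mu_0\varepsilon^2}+\bar t\right).
$$

Every chain has $t_{\mathsf{hit}}\ge S$, so the condition on $\bar t$ costs only a constant factor.

**Comparison with Jiao and Li (2026).** Lemma 5 gives $t_{\mathsf{hit}}\le2t_{\mathsf{mix}}/(A\mu_{\min})$, so Theorem 2 improves both terms of (1) with the same memory. Their benchmark is $H^2B/(\mu_{\min}\varepsilon^2)$, carried over from the generative model. Corollary 1 confirms this benchmark when $\bar t\gtrsim B$ and shows that it can be beaten otherwise. We do not address their conjecture that Q-learning without variance reduction must lose a factor $H$.

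### 4.2 Extension: sample complexity of synchronous setting

**Corollary 2.** In the synchronous setting, Algorithm 2 with $L=\lceil\log_2H\rceil$ achieves (2) with probability at least $1-\delta$ from $\widetilde O\big(SAH^2(B_\star+\chi B_\star^2)/\varepsilon^2\big)$ samples. The lower bound of Theorem 3 holds for the total number of samples with $SA$ in place of $1/\mu_0$.

The two claims follow from the per-pair count (14) and the per-sample divergence (20).

## 5 Analysis

### 5.1 Notations

For $P\in\mathcal U_z$, let $\operatorname{gap}_z(P,V)=PV-\Psi_z(V)\ge0$. We measure the noise at $z$ by
$$
v(z)=\min_{P\in\mathcal U_z}\big\{\operatorname{Var}_P(V^\star)+B_\star\operatorname{gap}_z(P,V^\star)\big\}\le B_\star^2/4.
$$
Within a stage, the tolerated error at $z$ is $e(z)=\eta\,(1+v(z)/B_\star)$.

### 5.2 Key lemmas

The following lemmas are proved in Appendix A.

**Lemma 1 (span).** We have $B_\star\le B$. For TV, also $B_\star\le2t_{\mathsf{hit}}$.

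The next lemma is where $\chi$ arises. It compares the noise in the dual objective with the variance under any feasible kernel.

**Lemma 2 (dual variance).** Let $\operatorname{sp}(V)\le b$, $P\in\mathcal U_z$, $\theta\ge0$ and $G=PV-f_z(V,\theta)$. Then
$$
\operatorname{Var}_{X\sim P_z^0}\phi(V,\theta;X)\le3\operatorname{Var}_P(V)+12\chi b^2+45bG.
$$

**Lemma 3 (Bracket).** Algorithm 1 makes $O(\log(2|I|))$ queries. Suppose $F$ is concave and every answer is within $\omega$ of $F$. Put $M=\max_IF$. Then $|\widehat M-M|\le3\omega$. If $\omega\le\Delta$, then also
$$
\{\theta\in I:F(\theta)\ge M-\Delta\}\subseteq I'\subseteq\{\theta\in I:F(\theta)\ge M-7\Delta\}.
$$

**Lemma 4 (drift).** For $w\in[0,b]^S$, put $\psi^+=2w-w^2/b$ and $\psi^-=b-w^2/b$, both in $[0,b]^S$. For any distribution $P$, state $s$ and $k\ge0$,
$$
Pw\le w(s)+k\ \Longrightarrow\ P\psi^+\le\psi^+(s)+2k-\operatorname{Var}_P(w)/b,
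$$
$$
Pw\ge w(s)-k\ \Longrightarrow\ P\psi^-\le\psi^-(s)+2k-\operatorname{Var}_P(w)/b.
$$

**Lemma 5 (sweeps).** Let $N\ge\iota$. From any state, with probability at least $1-2SAe^{-\iota}$, every pair is sampled $N$ times within $18N/\mu_{\min}+5\iota t_{\mathsf{hit}}$ transitions. For aperiodic chains, $t_{\mathsf{hit}}\le2t_{\mathsf{mix}}/(A\mu_{\min})$.

### 5.3 Proof of Theorem 1

Each query starts at a stopping time at which its integrand is determined. By the strong Markov property, its samples are conditionally i.i.d. from $P_z^0$. If the integrand has variance $\mathsf v$ and a range of length $\mathsf r$, Bernstein's inequality bounds the query error by
$$
\sqrt{2\mathsf v\iota/n_d}+\mathsf r\iota/n_d \tag{6}
$$
with probability at least $1-2e^{-\iota}$. The numbers of queries and sweeps are polynomial in $SAH/\varepsilon$. Hence, with probability at least $1-\delta$, (6) holds for all queries and the bound of Lemma 5 holds for all sweeps. We work on this event.

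Fix a stage and assume $\|U-V^\star\|\le u$, which is true initially. Since $9u\le R\rho\le12u$, we have
$$
\operatorname{sp}(V_t)\le b,\qquad B_\star\le b\le2B_\star+14u\le16H,\qquad \xi\le\Delta_d\le24u\le2b.
$$

**Step 1: controlling the error of each backup.** We show that for all $z$ and $t$,
$$
|\widehat Q_t(z)-\mathcal T_z(V_t)|\le e(z). \tag{7}
$$
Fix $z$ and define $E_d(\theta)=\widehat\ell_d(\theta)-\mathbb E\,\ell_d(\theta;X)$, with $E_{-1}=0$. The answer (4) has mean
$$
F(\theta)=f_z(V,\theta)+E_{d-1}(\theta).
$$
Since $E_{d-1}$ is affine, $F$ is concave whatever the size of the earlier errors. Query errors below are measured relative to $F$.

*Level 0.* By (6), all query errors are at most $\eta\sqrt{b/C_0}+\eta^2/C_0\le u\le\Delta_0$. Lemma 3, (3) and $\|V_0-V^\star\|\le3u$ then give, for $\theta\in I_0$,
$$
\Psi_z(V^\star)-f_z(V^\star,\theta)\le6u+\xi+7\Delta_0\le175u.
$$
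Apply Lemma 2 to $V^\star$, with span bound $B_\star$ and the kernel attaining $v(z)$. Using the Lipschitz property of $\phi$, we get
$$
\operatorname{Var}\phi(V_0,\theta;X)\le2\operatorname{Var}\phi(V^\star,\theta;X)+18u^2\lesssim v(z)+\chi b^2+bu .
$$
By (6), the errors at the endpoints of $I_0$ are $O\big(C_0^{-1/2}\eta\sqrt{1+v(z)/B_\star}\big)$. This is at most $e(z)/2$ for large $C_0$.

*Levels $d\ge1$.* We prove by induction over the refreshes that all query errors are at most $\xi$. The integrand in (4) is
$$
\big[\phi(V_t,\theta;X)-\phi(V^{(d-1)},\theta;X)\big]+\big[\phi(V^{(d-1)},\theta;X)-\ell_{d-1}(\theta;X)\big].
$$
The first bracket is at most $\|V_t-V^{(d-1)}\|\le\Delta_{d-1}/2$ in absolute value. The second lies in $[0,b]$.

Adding an affine function does not change the excess of a function over its chord. So the mean of the second bracket equals this excess for the function on which $I_{d-1}$ was computed. By Lemma 3 and the induction hypothesis, it is at most $7\Delta_{d-1}$.

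The integrand therefore has a range of length at most $3b$ and second moment at most
$$
\Delta_{d-1}^2/2+14b\Delta_{d-1}\le15b\Delta_{d-1}.
$$
Now (6) bounds the error by $\xi$.

*Combining the levels.* Consider the records in force after the refreshes at time $t$, and put
$$
M_d=\max_{\theta\in I_d}\{f_z(V_t,\theta)+E_d(\theta)\}.
$$
Because $m_d$ divides $m_{d-1}$, record $d$ was computed from the current record $d-1$. A maximizer defining $M_{d-1}$ is $\Delta_d$-optimal for $f_z(V^{(d)},\cdot)+E_{d-1}$, since $\|V_t-V^{(d)}\|\le\Delta_d/2$. By Lemma 3 it lies in $I_d$.

The function $E_d-E_{d-1}$ is affine on $I_d$ and equals the query error at each endpoint. Hence $|M_0-M_{-1}|\le e(z)/2$, and $|M_d-M_{d-1}|\le\xi$ for $d\ge1$. Also $|M_{-1}-\Psi_z(V_t)|\le\xi$ by (3), and $|\widehat M-M_{L-1}|\le3\xi$ by Lemma 3. The total is at most $e(z)/2+(L+3)\xi\le e(z)$, which proves (7).

**Step 2: constructing comparison functions.** Take $\psi^\pm$ from Lemma 4 with $w=V^\star-\min V^\star$ and range bound $B_\star$. Set
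$$
V^+=V^\star+\eta(\psi^++3H),\qquad V^-=V^\star-\eta(\psi^-+3H).
$$
Both are within $4H\eta=u/4$ of $V^\star$.

For any $z=(s,a)$, let $P$ attain $\Psi_z(V^\star)$. Then $\gamma PV^\star\le V^\star(s)$, so $Pw\le w(s)+1$. Also $\operatorname{Var}_P(V^\star)\ge v(z)$. Lemma 4 and $\gamma H=H-1$ give
$$
\mathcal T_z(V^+)\le V^\star(s)+\eta\Big(\psi^+(s)+2-\frac{v(z)}{B_\star}+3H-3\Big)=V^+(s)-e(z). \tag{8}
$$

For $z=(s,\pi^\star(s))$ and any $P\in\mathcal U_z$, we have $Pw\ge w(s)-1$. Lemma 4 gives
$$
r(z)+\gamma PV^-\ge V^-(s)+\gamma\operatorname{gap}_z(P,V^\star)+\eta\Big(1+\frac{\operatorname{Var}_P(V^\star)}{B_\star}\Big).
$$
Since $\eta\le\gamma$, minimizing over $P$ yields
$$
\mathcal T_z(V^-)\ge V^-(s)+e(z). \tag{9}
$$

**Step 3: halving the error.** We claim that
$$
V^--3u\gamma^t\le V_t\le V^+. \tag{10}
$$
This holds at $t=0$, because $V^\star-3u\le V_0\le V^\star-u$. Suppose it holds at $t$. By (7) and (8), $\widehat Q_t(s,a)\le V^+(s)$, so the upper bound persists. By (7) and (9),
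$$
\widehat Q_t(s,\pi^\star(s))\ge V^-(s)-3u\gamma^{t+1}.
$$
The same lower bound holds for $V_t(s)+\rho$, since $\rho=3u(1-\gamma)$. This proves (10).

Consequently,
$$
\|V_R-V^\star\|\le u/4+3e^{-3}u\le0.4u, \tag{11}
$$
so the next stage starts with a valid error bound.

**Step 4: accuracy of the outputs.** In the last stage, $u\le\varepsilon\le1$. By (10) and $\gamma\ge1/2$, we have $\|V_{R-1}-V^\star\|\le0.55u$. Also $e(z)\le u/8$. So (7) gives $\|\widehat Q_{R-1}-Q^\star\|\le\varepsilon$.

By (11), every coordinate increased during this stage. Fix $s$ and let $z=(s,\widehat\pi(s))$. Apply (7) at the last increase of coordinate $s$. Since $V_t\le V_R$, this gives $V_R(s)\le\mathcal T_z(V_R)+e(z)$.

For every $P\in\mathcal U_z$, (11) implies $\operatorname{gap}_z(P,V^\star)\le\operatorname{gap}_z(P,V_R)+1$. The definition of $v(z)$ and $\eta\le\gamma$ therefore yield
$$
V_R(s)\le r(z)+\gamma PV_R+\eta\Big(2+\frac{\operatorname{Var}_P(V^\star)}{B_\star}\Big). \tag{12}
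$$
The last term is at most 1, so (11) and (12) give $Pw\ge w(s)-3$. By Lemma 4 with $k=3$ and (12), the function $\widetilde V=V_R-\eta(\psi^-+8H)$ satisfies
$$
\widetilde V(s)\le r(z)+\gamma P\widetilde V\qquad\text{for all }P\in\mathcal U_z. \tag{13}
$$
Iterating (13) gives $V^{\widehat\pi}\ge\widetilde V\ge V^\star-0.4u-9u/16\ge V^\star-\varepsilon$.

**Step 5: establishing the sample complexity.** Each refresh makes $O(\iota)$ queries per pair. Level $d\ge1$ is refreshed $\lceil R/m_d\rceil$ times, and
$$
\lceil R/m_d\rceil\Delta_{d-1}\le4JR\rho\le48Ju.
$$
Since $b\lesssim B_\star+u$, the per-pair sample requirements of the sweeps of one stage sum to at most a constant times
$$
\iota^2H^2\Big(\frac{B_\star+\chi B_\star^2}{u^2}+L^3J\Big(\frac{B_\star}u+1\Big)\Big).
$$
Here $J\le8H^{1/L}$. There are $O(\iota)$ stages, and the last has $u>\varepsilon/2$. Summing over them gives, per pair,
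$$
O\Big(\frac{H^2(B_\star+\chi B_\star^2)\iota^2}{\varepsilon^2}+\frac{L^3H^{2+1/L}B_\star\iota^3}{\varepsilon}\Big) \tag{14}
$$
samples. Each stage has at most $2R+L+1=O(H)$ sweeps, so Lemma 5 turns (14) into (5). Each level stores one snapshot and $O(1)$ scalars per pair, which gives the memory bound. ∎

## 6 Discussions

The minimax rate for a Wasserstein RMDP is governed by the span of the value function and by how close the radius is to a larger transport cost. A model-free algorithm attains this rate on a single trajectory. For TV balls, the optimal burn-in is attainable as well.

Three questions remain open.

1. For general costs our burn-in is $Ht_{\mathsf{hit}}$. We do not know whether the factor $H$ can be removed with $\widetilde O(SA)$ memory, since the adversary may use transitions that the nominal chain never makes.
2. Our upper bounds, like (1), assume $\varepsilon\le1$, whereas Theorem 3 allows $\varepsilon$ of order $H$.
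3. Evaluating $\phi$ takes $O(S)$ time for a general cost. Structured metrics may allow faster updates.

## Appendix A. Proof of key lemmas

### A.1 Proof of Lemma 1

Let $y$ minimize $V^\star$. The mixture $(1-\sigma)P_z^0+\sigma\delta_y$ belongs to $\mathcal U_z$. Hence
$$
\max V^\star\le1+\gamma(1-\sigma)\max V^\star+\gamma\sigma\min V^\star.
$$
Subtracting $\min V^\star\ge\gamma\min V^\star$ gives $\operatorname{sp}(V^\star)\le\bar B\le B$.

For TV, $\Psi_z(V^\star)\ge P_z^0V^\star-\sigma\operatorname{sp}(V^\star)\ge P_z^0V^\star-1$. Since $(1-\gamma)V^\star\le1$, it follows that $V^\star(s)\ge P^0_{s,a}V^\star-2$ for every $a$. Thus $V^\star(s_t)-2t$ is a supermartingale along the trajectory. Start it at a minimizer of $V^\star$ and stop it at a maximizer. This gives $\operatorname{sp}(V^\star)\le2t_{\mathsf{hit}}$. ∎

### A.2 Proof of Lemma 2

Take a coupling of $X\sim P_z^0$ and $Y\sim P$ with $\mathbb E\,c(X,Y)\le\sigma$. Define
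$$
Z=\phi(V,\theta;X)+\theta-V(Y),\qquad W=\frac{\theta\,c(X,Y)}\sigma,\qquad W'=W\,\mathbb 1\{W\le2b\}.
$$
Then $|Z|\le b$, $Z\le W$, $\mathbb EZ=\theta-G$ and $\mathbb EW\le\theta$. In particular, $\mathbb E(W-Z)\le G$.

On $\{W>2b\}$ we have $W\le2(W-Z)$, so $\mathbb E(W-W')\le2G$. It follows that $\mathbb E|Z-W'|\le3G$. Since $|Z-W'|\le3b$,
$$
\mathbb E(Z-W')^2\le9bG.
$$

Let $m=\mathbb EW'\in[\theta-3G,\theta]$, and let $\bar w\le2b$ be the largest value of $W'$. From $(W')^2\le\bar wW'$ we obtain
$$
\operatorname{Var}W'\le m(\bar w-m)\le\theta(\bar w-\theta)_++6bG.
$$
If $\bar w>\theta$, then $\bar w=\theta c(x,y)/\sigma$ for some pair with $c(x,y)>\sigma$. In that case
$$
\theta(\bar w-\theta)=\bar w^2\,\frac\sigma{c(x,y)}\Big(1-\frac\sigma{c(x,y)}\Big)\le4\chi b^2.
$$
Finally, $\phi+\theta=V(Y)+W'+(Z-W')$. The variance of this sum is at most three times the sum of the three variances. ∎

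### A.3 Proof of Lemma 3

Each round of step 1 multiplies $j-i$ by at most $4/5$, and step 2 is a bisection. This gives the query bound.

Clearly $\widehat M\le M+\omega$. Suppose a round discards a point $p<i+k$. Then $F(i+k)-F(j-k)\le2\omega$. The distance from $p$ to $i+k$ is at most the distance from $i+k$ to $j-k$. Concavity therefore gives
$$
F(p)\le F(i+k)+2\omega\le\widehat M+3\omega.
$$
The other side is symmetric, and all undiscarded points are queried. Thus $M\le\widehat M+3\omega$.

Now let $\omega\le\Delta$. An accepted point has $F\ge\widehat M-4\Delta\ge M-7\Delta$. By concavity, so does every point of $I'$. A rejected point of $I$ has
$$
F<\widehat M-2\Delta\le F(\widehat\theta)-\Delta\le M-\Delta.
$$
By concavity, $F$ is no larger at points beyond it, away from $\widehat\theta$. ∎

### A.4 Proof of Lemma 4

The function $g(x)=2x-x^2/b$ is nondecreasing and 2-Lipschitz on $[0,b]$. Also $P\psi^+=g(Pw)-\operatorname{Var}_P(w)/b$. This proves the first implication. The second is the first applied to $b-w$, because $\psi^-=g(b-w)$. ∎

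### A.5 Proof of Lemma 5

Fix $s$. Let $\tau$ be the first positive time at $s$, and put $\lambda=1/(2t_{\mathsf{hit}})$. For integers $k\ge1$,
$$
e^{\lambda k}-1=(1-e^{-\lambda})\sum_{j=0}^{k-1}e^{\lambda(k-j)}.
$$
Apply this to $k=\tau\wedge m$ and use the Markov property at time $j$. With $\Lambda_m=\max_x\mathbb E_xe^{\lambda(\tau\wedge m)}$, we get
$$
\mathbb E_xe^{\lambda(\tau\wedge m)}\le1+\lambda\Lambda_m\mathbb E_x\tau.
$$
Hence $\Lambda_m\le2$. Let $m\to\infty$ and use Kac's formula $\mathbb E_s\tau=1/\nu(s)$. This gives $\mathbb E_xe^{\lambda\tau}\le2$ and $\mathbb E_se^{\lambda\tau}\le e^{2\lambda/\nu(s)}$.

By Markov's inequality, $k$ visits to $s$ take at most $2k/\nu(s)+2(\iota+1)t_{\mathsf{hit}}$ steps, except with probability $e^{-\iota}$. Take $k=\lceil8N/\min_a\pi_{\mathsf b}(a\mid s)\rceil$. The actions at these visits are i.i.d. By Chernoff's bound, each action appears $N$ times except with probability $e^{-N}$. A union bound proves the first claim.

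For aperiodic chains and $x\ne s$, the fundamental-matrix formula (Aldous and Fill, 2002, Chapter 2) states that
$$
\nu(s)\,\mathbb E_x\tau=\sum_{t\ge0}\big(\mathbb P_s(s_t=s)-\mathbb P_x(s_t=s)\big).
$$
The $t$-th term is at most $2^{-\lfloor t/t_{\mathsf{mix}}\rfloor}$, so the sum is at most $2t_{\mathsf{mix}}$. Kac's formula covers $x=s$, and $\nu(s)\ge A\mu_{\min}$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: the trimmed equation.** For TV,
$$
\mathcal F_z(V)=r(z)+\gamma\min\{qV:\ 0\le q\le P_z^0,\ q\mathbf 1=1-\sigma\}. \tag{15}
$$
Indeed, $P\in\mathcal U_z$ exactly when $P$ dominates such a $q$, and the remaining mass $\sigma$ is best placed at a minimizer of $V$.

Thus $\mathcal F$ is monotone and is a $\gamma(1-\sigma)$-contraction. Let $w^\star,w^\pi\in[0,\bar B]^S$ be its optimal and policy fixed points. If $k=\gamma\sigma H\min w$, then $\mathcal T_z(w+k)=\mathcal F_z(w)+k$. Hence
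$$
Q^\star(z)=\mathcal F_z(w^\star)+\gamma\sigma H\min w^\star,\qquad V^\pi=w^\pi+\gamma\sigma H\min w^\pi. \tag{16}
$$
Note that $1+\gamma\sigma H=H/\bar B$.

We prove by induction that each stage starts with
$$
0\le U(s)\le\mathcal F_{s,\widehat\pi(s)}(U),\qquad w^\star-U\le u. \tag{17}
$$
The first condition implies $U\le w^{\widehat\pi}\le w^\star$. Both hold initially. In every stage $u>\varepsilon\bar B/(2H)$, so $\bar\eta\le\bar\xi$. Since $\varepsilon\le1$, also $\bar\eta u\le\bar\xi$.

**Step 2: concentration.** Let $\varsigma_z^2=\operatorname{Var}_{P_z^0}(U)$. For TV,
$$
\phi(U,\theta;x)=\min\{U(x),\ \min U+\theta/\sigma\}-\theta,
$$
which has variance at most $\varsigma_z^2$ for every $\theta$. Bernstein's inequality, Lemma 3 and (3) give
$$
|\widehat F_z-\mathcal F_z(U)|\le\bar\eta\big(1+\varsigma_z/\sqrt{\bar B}\big).
$$

For $N$ i.i.d. variables in $[0,\bar B]$, the sample standard deviation is within $\bar B\sqrt{2\iota/(N-1)}$ of the true one with probability at least $1-2e^{-\iota}$ (Maurer and Pontil, 2009, Theorem 10). So $|\widehat\varsigma_z-\varsigma_z|\le\sqrt{\bar B}$. Using $\varsigma_z\le\operatorname{Var}_{P_z^0}(w^\star)^{1/2}+u$, we obtain
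$$
0\le\mathcal F_z(U)-\underline F_z\le\bar\eta\Big(4+\frac{2\varsigma_z}{\sqrt{\bar B}}\Big)\le\bar\xi\Big(7+\frac{\operatorname{Var}_{P_z^0}(w^\star)}{\bar B}\Big).
$$

Let $D_t$ be the value of $D$ before transition $t$. It is nondecreasing in $t$ and lies in $[0,u/2]^S$. By the Azuma–Hoeffding inequality, a batch of $z$ whose transitions all lie in $[t',t]$ satisfies
$$
P_z^0D_{t'}-\bar\xi\le\bar D\le P_z^0D_t+\bar\xi
$$
except with probability $2e^{-\iota}$. We take a union bound over all these events.

**Step 3: the effect of one batch.** By (15), for $0\le D\le u/2$,
$$
\mathcal F_z(U+D)\ge\mathcal F_z(U)+\gamma P_z^0D-\gamma\sigma u/2.
$$
So every update has $U(s)+o\le\mathcal F_z(U+D)$. By monotonicity, $U+D$ satisfies the first condition of (17) throughout the stage.

For progress, let $z_s=(s,\pi^\star(s))$, and let $q_s$ attain the minimum in (15) for $z_s$ and $U$. Let $\Gamma$ be the matrix with rows $\gamma q_s$. Its row sums are $1-1/\bar B$, and $\Gamma(s,\cdot)\le P^0_{z_s}$. Define
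$$
G_t=(w^\star-U-D_t-u/2)_+\le u/2,\qquad \bar e(s)=\bar\xi\Big(9+\frac{\operatorname{Var}_{P^0_{z_s}}(w^\star)}{\bar B}\Big).
$$
If a complete batch of $z_s$ lies in $[t',t)$, then
$$
G_t(s)\le(\Gamma G_{t'})(s)+\bar e(s). \tag{18}
$$
This is clear if $D_t(s)=u/2$. Otherwise Step 2 gives
$$
U(s)+D_t(s)\ge\mathcal F_{z_s}(U)+(\Gamma D_{t'})(s)-\gamma\sigma u/2-\bar e(s).
$$
By (15), $w^\star(s)\le\mathcal F_{z_s}(U)+(\Gamma(w^\star-U))(s)$. Subtracting, and using $\gamma(1-\sigma)u/2+\gamma\sigma u/2\le u/2$, proves (18).

Next, $P^0_{z_s}w^\star\ge w^\star(s)-1$. Lemma 4, applied to $w^\star$ with range bound $\bar B$, gives
$$
\operatorname{Var}_{P^0_{z_s}}(w^\star)/\bar B\le2+((I-\Gamma)\psi^-)(s).
$$
Therefore $(I-\Gamma)^{-1}\bar e\le12\bar B\bar\xi\le u/8$.

**Step 4: propagation along the trajectory.** Fix a state $s$ and a time window $[t_0,t_1)$ within step 2 of the algorithm. Independently of the trajectory, draw a path $y_0=s,y_1,\dots,y_\tau$ from the substochastic kernel $\Gamma$ until it is killed. Then $\mathbb E(\tau+1)=\bar B$. Call the path *served* if the window contains complete batches of $z_{y_\tau},\dots,z_{y_0}$, disjoint in time and in this order.

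Condition on the trajectory and apply (18) backward from $t_1$. At each state of the path, use its latest available batch in the window. This greedy choice runs out of batches only if the path is not served, and in that case we use $G\le u/2$. Thus
$$
G_{t_1}(s)\le\frac u8+\frac u2\,\mathbb P(\text{not served}\mid\text{trajectory}). \tag{19}
$$

Let $h(x,y)$ be the expected time for the behavior chain to reach $y$ from $x$, with $h(y,y)=0$. Kac's formula gives
$$
1+\sum_a\pi_{\mathsf b}(a\mid y)\,P^0_{y,a}h(\cdot,y)=1/\nu(y).
$$
Hence $P^0_{y,a}h(\cdot,y)\le1/\mu(y,a)$, as observed by Peng (2026). In particular, $\sum_x\Gamma(y,x)h(x,y)\le1/\mu_{\min}$.

The trajectory serves the path once it has done the following. It first reaches $y_\tau$. Then, for $j=\tau,\dots,0$:

1. It samples $z_{y_j}$ another $2n$ times and returns to $y_j$. These samples contain a complete batch. By Wald's identity over excursions from $y_j$, the expected time is $2n/\mu(z_{y_j})$.
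2. If $j\ge1$, it travels to $y_{j-1}$, in expected time $h(y_j,y_{j-1})$.

Averaged over the path, and given any history at $t_0$, the expected total time is at most
$$
t^\ast=t_{\mathsf{hit}}+\bar B(2n+1)/\mu_{\min}.
$$
So a window of length $\lceil8t^\ast\rceil$ fails to serve the path with probability at most $1/8$. By Markov's inequality, the conditional probability in (19) is at most $1/4$ with probability at least $1/2$.

The assumption on $T$ provides $\lceil2\iota\rceil$ such windows in each stage. Except with probability $S4^{-\iota}$, every state has at least one good window. Since $G_t$ is nonincreasing, the stage ends with $G\le u/4$. That is, $w^\star-U-D\le3u/4$, which proves (17) for the next stage.

**Step 5: conclusion.** After $K$ stages,
$$
U\le w^{\widehat\pi}\le w^\star\le U+\varepsilon\bar B/(2H).
$$
By (16), the policy error is at most $\varepsilon/2$. The Q-function error is at most $\varepsilon/2+\bar\eta(1+\sqrt{\bar B})\le\varepsilon$. By Lemma 5, the $K+1$ sweeps take $O(\iota^2N/\mu_{\min}+\iota^2t_{\mathsf{hit}})\le T/2$ transitions, and the batch phases take at most $T/2$. All failure probabilities sum to at most $\delta$. ∎

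## Appendix C. Proof of the lower bounds

### C.1 Proof of Theorem 3

**Construction.** Put $\zeta=1/(8B_0)$ and $\lambda=7000\varepsilon/(\kappa H)$, so that $\lambda\le1$ for large $C_\kappa$. If $\chi\ge4\zeta$, let $(x,y)$ attain the maximum defining $\chi$. Otherwise choose $(x,y)$ with $c(x,y)=1$. For $i\in\{0,1\}$, set
$$
\alpha_i=\zeta(1+i\lambda),\qquad p_i=\frac\sigma{c(x,y)}+\alpha_i.
$$
In the first case $1-\sigma/c(x,y)\ge4\zeta$, so $p_0(1-p_0)\ge3\chi/4$. In the second case $p_0\in[\zeta,5/8]$. In both cases $p_1<1$ and
$$
p_0(1-p_0)\ge(\chi+1/B_0)/32.
$$

Let $g$ maximize $c(\cdot,y)$, and put $p'=5\mu_0p_0+(1-5\mu_0)\zeta\in[\zeta,1/4]$. The reward is 0 at $y$ and $1/8$ elsewhere. Instance $i$ has the following transitions.

| State | Action | Next state |
|---|---|---|
| $y$ | $1$ | $x$ with probability $p_i$, otherwise $y$ |
| $y$ | $a\ge2$ | $x$ with probability $\zeta$, otherwise $y$ |
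| $s\ne y$ | $1$ | $y$ with probability $\zeta$, otherwise $g$ |
| $s\ne y$ | $a\ge2$ | $y$ with probability $p'$, otherwise uniform on $\mathcal S\setminus\{y\}$ |

At $y$, the behavior policy takes action 1 with probability $5\mu_0$ and splits the rest equally. Elsewhere it is uniform.

**Values.** Consider a function that equals $V(y)$ at $y$ and $V(y)+G$ elsewhere, with $G>0$. Against it, the adversary moves as much mass as it can to $y$.

Under action 1, the worst-case probability of leaving $y$ is $\alpha_i$, and that of entering $y$ is $\beta=\zeta+\sigma/c(g,y)$. Under the other actions, the first probability is at most $\zeta$. The second is at least $\beta$, by the choice of $g$. So action 1 is optimal.

With $\Lambda=1-\gamma+\gamma\beta$, the Bellman equation is therefore solved by
$$
G_i=\frac1{8(\Lambda+\gamma\alpha_i)}\le B_0,\qquad V_i^\star(y)=\gamma H\alpha_iG_i.
$$
Since $\gamma\zeta\le\Lambda\le3/(\kappa B_0)$,
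$$
V_1^\star(y)-V_0^\star(y)=\frac{\gamma H\zeta\lambda\Lambda}{8(\Lambda+\gamma\alpha_0)(\Lambda+\gamma\alpha_1)}\ge\frac{\gamma H\zeta\lambda}{48\Lambda}\ge\frac{\kappa H\lambda}{2304}\ge3\varepsilon.
$$

**Behavior chain.** The chain leaves $y$ with probability in $[p',2p']$. It enters $y$ with probability in $[p'/2,p']$. So $\nu(y)\in[1/5,1/2]$. Between any two states other than $y$, the transition probability is at least $1/(3S)$. So these states have $\nu\ge1/(6S)$. It follows that $\mu_{\min}\ge\mu_0$.

The expected time to hit $y$ is at most $1+2/p'\le17B_0$. Hitting another state takes at most $1/p'$ initial steps at $y$ and $3S$ steps from states other than $y$, in expectation. Each of the latter is followed by at most one step at $y$ on average. Thus $t_{\mathsf{hit}}\le17(B_0+S)$.

**Testing.** The two instances differ only at $(y,1)$. One sample there has Kullback–Leibler divergence at most
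$$
\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{\lambda^2}{2(B_0+\chi B_0^2)}. \tag{20}
$$
This pair is sampled at most $5\mu_0T$ times in expectation. By the chain rule, the divergence $\mathrm{KL}$ between the two trajectory laws is at most $5\mu_0T$ times (20).

An $\varepsilon$-accurate estimator distinguishes the instances with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality then gives $2\delta\ge\frac12e^{-\mathrm{KL}}$. Rearranging proves the theorem. ∎

### C.2 Proof of Corollary 1

For the upper bound, use Theorem 1 and Lemma 1 if $\bar t\le B$, and Theorem 2 otherwise. The first term of the lower bound is Theorem 3 with $B_0=\min\{B,\bar t/34\}$.

For the second term, put $\alpha=2/\bar t\le1/8$ and fix two states $y$ and $g$. All actions act identically, the behavior policy is uniform, and the reward is $\mathbb 1\{s=g\}$. The chain starts at $y$. From $y$ it moves to $g$ with probability $\alpha$ and otherwise stays. From any other state, instance $i\in\{0,1\}$ moves

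- to $y$ with probability $\alpha$;
- to $g$ with probability $(5+i)/8$;
- otherwise uniformly among the remaining states.

As in C.1, we have $\mu_{\min}\ge1/(16SA)$ and $t_{\mathsf{hit}}\le1+1/\alpha+16S\le\bar t$.

The function $V_0^\star$ is maximized at $g$, where it exceeds its value on $\mathcal S\setminus\{y,g\}$ by exactly 1. Against $V_0^\star$, at every state other than $y$, the adversary takes all its mass from $g$ in both instances. So the Bellman operator of instance 1 does not decrease $V_0^\star$, and raises it by $\gamma/8$ at $g$. By monotonicity, $V_1^\star(g)\ge V_0^\star(g)+1/16$.

If $T\le1/(2\alpha)$, the trajectory stays at $y$ with probability at least $1/2$, and its law on that event is the same in both instances. For $\varepsilon<1/32$, any estimator then fails with probability at least $1/4$ on one of them. Hence $T>\bar t/4$. ∎

## References

- Aldous, D. and Fill, J. (2002). *Reversible Markov Chains and Random Walks on Graphs*.
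- Azar, M. G., Munos, R. and Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*.
- Chen, Y., Chi, Y., Fan, J., Li, G., Wei, Y. and Yan, Y. (2026). Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.
- Chen, Z., Lu, C. and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.
- Gao, R. and Kleywegt, A. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jiang, R. and Guan, Y. (2018). Risk-averse two-stage stochastic program with distributional ambiguity. *Operations Research*.
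- Jiao, Y. and Li, G. (2026). Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656.
- Jin, Y., Karmarkar, I., Sidford, A. and Wang, J. (2024). Truncated variance reduced value iteration. *NeurIPS*.
- Li, G., Wei, Y., Chi, Y., Gu, Y. and Chen, Y. (2022). Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M. and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
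- Sidford, A., Wang, M., Wu, X., Yang, L. and Ye, Y. (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
- Wainwright, M. (2019). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- Wang, S., Si, N., Blanchet, J. and Zhou, Z. (2024). Sample complexity of variance-reduced distributionally robust Q-learning. arXiv:2305.18420.
- Wang, Y., Zou, S. and Wang, Y. (2024). Model-free robust reinforcement learning with sample complexity analysis. arXiv:2406.17096.
- Xu, Z., Panaganti, K. and Kalathil, D. (2023). Improved sample complexity bounds for distributionally robust reinforcement learning. arXiv:2303.02783.
- Yang, Y., Chen, Y. and Chi, Y. (2026). Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- Zurek, M. and Chen, Y. (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.
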